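\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dip}{dip}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Oscillations of prefix-free quantum Kolmogorov complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bhojraj's complexity $QK^\epsilon$ of the first $n$ qubits of a state is at most $n+K(n)+O(1)$. The tracial state stays at this bound, while every classical bitstring falls about $\log n$ below it infinitely often. We determine how close to the bound a sequence of pure, unentangled qubits can stay.

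Fix $0<\epsilon<1$ and let $\Phi$ be the standard normal distribution function. Every pure product state infinitely often falls below the bound by at least
\[
\tfrac13\log n+\Big(\tfrac{2\Phi^{-1}(1-\epsilon)}{3\sqrt{\ln 2}}+o(1)\Big)\sqrt{\log n},
\]
and a product state with a Martin-L\"of random sequence of Bloch vectors falls no further. The proof rests on a counting condition for product states which is sharp to second order and independent of the number of qubits.

For states whose initial segments have rank at most $D$, with $\epsilon$ fixed and $D$ large, the least possible coefficient of $\log n$ lies between $\Omega(D^{-2}/\log\log D)$ and $O(D^{-2})$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and Overview}

Nies and Scholz \cite{NSch} carried algorithmic randomness over from infinite bitstrings to infinite sequences of qubits, called \emph{states}. Bhojraj \cite{B} supplied a matching version, $QK$, of the prefix-free Kolmogorov complexity $K$. He proved that the initial segments $\rho_n$ of any state satisfy
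\[
QK^\epsilon(\rho_n)\le n+K(n)+O(1),
\]
and that the tracial state attains this bound at every length \cite[Theorems 2.7 and 2.8]{B}. He also proved that $\rho$ is weak Solovay random exactly when $QK^\epsilon(\rho_n)-n\to\infty$ for all $\epsilon>0$ \cite[Theorem 4.1]{B}. So the complexity of a random state eventually lies in a band of width $K(n)+O(1)$ above $n$.

A bitstring cannot stay near the top of this band. The number $n$ can encode $\log n$ bits of the string, and when it does, the complexity drops by about $\log n$. These \emph{complexity oscillations} were discovered by Martin-L\"of \cite{ML} for plain complexity, and Miller and Yu \cite{MY} analysed them in detail for $K$. Nies and Stephan \cite{NSt} observed that they can disappear when $K$ is averaged over a measure. The tracial state, which is the uniform mixture of all bitstrings, escapes them for the same reason.

We ask what happens for pure states, beginning with those that have no entanglement. The product states treated in \cite{B} are built from a computable sequence of bases. On them $QK$ agrees with $K$, so they oscillate as bitstrings do. We show that allowing arbitrary qubits reduces the oscillations by a factor of three, and by no more.

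The paper is arranged as follows.

Section \ref{sec:def} defines the oscillation of a state,
\[
\osc^\epsilon(\rho)=\limsup_n\frac{n+K(n)-QK^\epsilon(\rho_n)}{\log n}\qquad(0<\epsilon<1).
\]
It is $0$ for the tracial state, and its least value on bitstrings is $1$.

Section \ref{sec:count} contains the finite dimensional work. A subspace of relative dimension $p$ can contain a fraction $p$ of the vectors of a basis. Theorem \ref{thm:count} shows that the fraction of \emph{all} pure product states having weight more than $\epsilon$ in the subspace is at most $p^{3-o(1)}$ as $p\to0$, and it gives the second order term in the exponent. Theorem \ref{thm:cover} constructs covers which match both terms.

Bounds of this kind are known in information theory as image size bounds. Dimension-free versions for classical channels go back to Ahlswede and G\'acs \cite{AG}. Cheng, Datta and Rouz\'e \cite{CDR} proved bounds for classical-quantum channels, with an error of order $\sqrt n$ in the exponent. Our exponents have order $\log n$, so we cannot afford such an error. Instead we reduce an arbitrary entangled measurement to measurements of single qubits, with no loss depending on $n$ (Lemma \ref{lem:reduce}). The closest relative of this reduction known to us is a lemma of King \cite[Lemma 2]{King}. That lemma bounds moments, whereas our second order term needs the tail probability itself. Our proof averages over imaginary powers of a matrix, a device familiar from work on trace inequalities \cite{SBT}.

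Section \ref{sec:main} has the main results. Theorem \ref{thm:main} shows that every pure product state has $\osc^\epsilon\ge1/3$. It also shows that every Martin-L\"of random bitstring computes a pure product state $\psi$ with
\[
QK^\epsilon(\psi_n)\ge n+\tfrac23K(n)-O\big(\sqrt{K(n)}\big),
\]
so that $\osc^\epsilon(\psi)=1/3$. The two bounds agree even in the coefficient of the square root, which is where $\epsilon$ first appears (Corollary \ref{cor:main}).

We then allow the initial segments to have rank at most $D$. For a pure state, this bounds the Schmidt rank between each initial segment and the remaining qubits. Theorems \ref{thm:ranklower} and \ref{thm:rankupper} show that, for fixed $\epsilon$ and large $D$, the infimum of $\osc^\epsilon$ on this class is $D^{-2}$ up to a factor $O(\log\log D)$. We do not close this last gap.

Thus no state of bounded rank stays at Bhojraj's upper bound, and for rank one we find the unavoidable shortfall to second order.

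\section{The Definition and Properties of oscillation}\label{sec:def}

We write $\log$ for the base $2$ logarithm and $\ln$ for the natural one. The relations $\le^+,\ge^+,=^+$ hold up to an additive constant independent of $n$. Throughout, $0<\epsilon<1$, and $\Phi$ is the standard normal distribution function. We refer to \cite{DH} for $K$ and Martin-L\"of randomness, and to \cite{NC} for density matrices and entropy.

A \emph{state} is a sequence $\rho=(\rho_n)_n$, where $\rho_n$ is a density matrix on $n$ qubits and tracing out its last qubit gives $\rho_{n-1}$. It is \emph{pure} if it is not a proper convex combination of two different states. For a matrix $P$ on $n$ qubits, put $\rho(P)=\Tr(\rho_nP)$. The \emph{tracial state} is given by $\tau(P)=2^{-n}\Tr P$. Projections are always Hermitian, and a projection is \emph{special} if its entries are algebraic.

\begin{defn}[\cite{B}]
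Let $\mathbb U$ be the universal prefix-free machine. Then $QK^\epsilon(\rho_n)$ is the least value of $|p|+\log|F|$ such that $\mathbb U(p)=F$ is an orthonormal set of algebraic vectors in $\C^{2^n}$ with $\sum_{v\in F}\langle v|\rho_n|v\rangle>\epsilon$.
\end{defn}

From $F$ we can compute the projection onto its span. Conversely, the Gram--Schmidt process computes an algebraic orthonormal basis for the range of a special projection. Hence
\begin{equation}\label{eq:QK}
QK^\epsilon(\rho_n)=^+n+\min_P\big(K(P)+\log\tau(P)\big),
\end{equation}
where $P$ ranges over the special projections on $n$ qubits with $\rho(P)>\epsilon$. Such a $P$ determines $n$, so $K(P)\ge^+K(n)$. We will also use the standard facts
\begin{equation}\label{eq:K}
\sum_P2^{-K(P)}\le1,\qquad K(n)\to\infty,\qquad K(n)\le\log n+O(\log\log n).
\end{equation}

\begin{defn}
The \emph{dip} of $\rho$ at $n$ is $\dip^\epsilon_n(\rho)=n+K(n)-QK^\epsilon(\rho_n)$. The \emph{oscillation} of $\rho$ is $\osc^\epsilon(\rho)=\limsup_n\dip^\epsilon_n(\rho)/\log n$.
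\end{defn}

Say that a list of projections \emph{$\epsilon$-covers} $\rho$ if $\rho(P)>\epsilon$ for some $P$ on the list. The next lemma is Martin-L\"of's argument \cite{ML}, stated for projections.

\begin{lem}\label{lem:dip}
Suppose that from each large $j$ we can compute a list which $\epsilon$-covers $\rho$ and consists of at most $2^j$ special projections $P$, each acting on at most $2^j$ qubits and having $\tau(P)\le2^{-d_j}$. Then for each large $j$ there is an $n\in[2^j,2^{j+1})$ with $\dip_n^\epsilon(\rho)\ge^+d_j$.
\end{lem}

\begin{proof}
Number each list starting from $0$. For $n=2^j+r$ with $0\le r<2^j$, let $P_n$ be entry $r$ of list $j$, if there is one, tensored with the identity so as to act on $n$ qubits. Tensoring changes neither $\tau(P)$ nor $\rho(P)$. As $P_n$ is computed from $n$, we have $K(P_n)\le^+K(n)$. Choose $r$ with $\rho(P_n)>\epsilon$ and apply \eqref{eq:QK}.
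\end{proof}

\begin{remark}
The $2^j$ projections onto the standard basis vectors on $j$ qubits $\epsilon$-cover every bitstring, with $d_j=j$. So bitstrings have $\osc^\epsilon\ge1$. Equality holds for Martin-L\"of random bitstrings, by the Levin--Schnorr theorem and the agreement of $QK^\epsilon$ with $K$ \cite[Theorem 2.2]{B}. The same holds for products of vectors from a computable sequence of algebraic bases \cite[Remark 2.5]{B}.
\end{remark}

Let $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ be the Pauli matrices. The pure states of a qubit are the matrices $\pi(u)=(I+u\cdot\sigma)/2$, where the \emph{Bloch vector} $u$ lies on the unit sphere $S^2\subset\mathbb R^3$.

\begin{defn}
For a sequence $u=(u_i)_i$ in $S^2$, the \emph{pure product state} $\psi^u$ is given by $\psi^u_n=\pi(u_1)\otimes\dots\otimes\pi(u_n)$. We write $\mu$ for the measure, on finite or infinite sequences, which makes the $u_i$ independent and uniform.

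Given an infinite bitstring $X$, split its bits in a fixed computable way into the binary expansions of reals $x_1,y_1,x_2,y_2,\ldots\in[0,1]$. Let $u_i$ have height $2x_i-1$ and longitude $2\pi y_i$, and put $\psi^X=\psi^u$.
\end{defn}

If $u$ is uniform on $S^2$ and $e$ is a unit vector, then $e\cdot u$ is uniform on $[-1,1]$. In particular, the map $X\mapsto u$ sends Lebesgue measure to $\mu$. The constant $1/3$ in our results is the variance of $e\cdot u$.

\section{Counting and covering product states}\label{sec:count}

We use three standard facts from probability.
\begin{itemize}
\item \emph{Hoeffding's lemma.} If $w$ takes its values in an interval of length $l$, then $\E e^{w}\le e^{\E w+l^2/8}$.
\item \emph{The Berry--Esseen theorem.} Let $Z$ be a sum of independent centred variables, each bounded by $C$ in absolute value, and let $Z$ have variance $v>0$. Then $\Pr[Z\le x\sqrt v]=\Phi(x)+O(C/\sqrt v)$, uniformly in $x$.
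\item \emph{The exponential Markov inequality.} Write $u_{<i}=(u_1,\dots,u_{i-1})$. If each $w_i$ is a function of $u_1,\dots,u_i$ and $\E[e^{w_i}\mid u_{<i}]\le1$, then
\begin{equation}\label{eq:markov}
\Pr\Big[\sum_iw_i>x\Big]\le e^{-x}.
\end{equation}
\end{itemize}

\subsection{A counting condition}

\begin{thm}\label{thm:count}
Let $z>\Phi^{-1}(1-\epsilon)$. There is a $k_0$, depending only on $\epsilon$ and $z$, such that for all real $k\ge k_0$, all $n$ and all projections $P$ on $n$ qubits,
\[
\mu\{u:\psi^u(P)>\epsilon\}\ge e^{-k}
\quad\Longrightarrow\quad
\tau(P)\ge\exp\big(-\tfrac13k-\tfrac23z\sqrt k\big).
\]
\end{thm}

The proof needs two lemmas. The first one deals with the entanglement in $P$.

\begin{lem}\label{lem:reduce}
Let $\nu$ be a probability measure on $(S^2)^n$. For each $i$, let $M_i$ be a positive definite $2\times2$ matrix depending measurably on $u_{<i}$, with $M_i$ and $M_i^{-1}$ bounded, such that
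\[
2\,\E_\nu[\pi(u_i)\mid u_{<i}]\le M_i .
\]
Draw $u$ from $\nu$, measure the observable $\ln M_i$ on the $i$th qubit of $\psi^u_n$ for each $i$, and let $L$ be the sum of the outcomes. Then for every projection $P$ on $n$ qubits and every real $\lambda$,
\[
\sqrt{\E_\nu\psi^u(P)}\le\sqrt{e^\lambda\tau(P)}+\sqrt{\Pr[L>\lambda]}.
\]
\end{lem}

\begin{proof}
For a bounded matrix-valued function $B$ of $u$, put $\|B\|^2=\E_\nu\Tr(B\psi^u_nB^*)$. This defines a seminorm, with $\|PB\|\le\|B\|$ and $\|P\|^2=\E_\nu\psi^u(P)$.

Let $M=M_1\otimes\dots\otimes M_n$ and, for real $s$, let $B_s=M^{-1/2+\ii s}$. Then $B_s\psi^u_nB_s^*$ is the tensor product of the positive semidefinite matrices
\[
T_i=M_i^{-1/2+\ii s}\,\pi(u_i)\,M_i^{-1/2-\ii s}.
\]
The matrix $T_i$ depends only on $u_1,\dots,u_i$, and the hypothesis gives $\E_\nu[T_i\mid u_{<i}]\le I/2$. Averaging over $u_n,u_{n-1},\dots,u_1$ in this order, we get $\E_\nu B_s\psi^u_nB_s^*\le2^{-n}I$. So
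\begin{equation}\label{eq:flat}
\|PB_s\|^2\le\tau(P)\quad\text{for all real }s.
\end{equation}

The probability density $p(s)=2/(\pi(1+4s^2))$ satisfies $\int e^{\ii sy}p(s)\,ds=e^{-|y|/2}$. Hence, for $x>0$,
\[
f(x):=\min(1,e^\lambda/x)=e^{\lambda/2}x^{-1/2}e^{-|\ln x-\lambda|/2}
=e^{\lambda/2}\int e^{-\ii s\lambda}x^{-1/2+\ii s}p(s)\,ds.
\]
Substitute $M$ for $x$. The triangle inequality and \eqref{eq:flat} give $\|Pf(M)\|\le\sqrt{e^\lambda\tau(P)}$.

The function $(1-f(x))^2$ is at most $1$ and vanishes for $x\le e^\lambda$. Also, $L$ is distributed as the outcome of measuring $\ln M$. So $\|I-f(M)\|^2\le\Pr[L>\lambda]$. The lemma follows from $\|P\|\le\|Pf(M)\|+\|I-f(M)\|$.
\end{proof}

The second lemma concerns a single qubit.

\begin{lem}\label{lem:one}
Let $Y$ be uniform on $[-1,1]$ and let $\Theta>0$. There is a $c\in(0,1)$ such that, for $0\le\theta\le\Theta$ and $|b|\le c$,
\[
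\ln\E\exp\big(3\theta Y+b\theta^2(Y^2-\tfrac13)\big)\le3\ln\cosh\theta-c\theta^4 .
\]
\end{lem}

\begin{proof}
Let $h(\theta,b)$ be the left side minus $3\ln\cosh\theta$. It is real analytic and even in $\theta$. Since $\E Y^2=1/3$, its Taylor coefficients at $\theta^0$ and $\theta^2$ vanish for every $b$. So $h(\theta,b)/\theta^4$ extends to a continuous function on $\mathbb R^2$. By compactness, it suffices to show that this function is negative when $b=0$.

Compare $\E e^{3\theta Y}=\sinh(3\theta)/(3\theta)$ with $\cosh^3\theta=(\cosh3\theta+3\cosh\theta)/4$. Their coefficients at $\theta^{2j}/(2j)!$ are $9^j/(2j+1)$ and $(9^j+3)/4$. These agree for $j=0,1$, and the first is strictly smaller for every $j\ge2$. This gives negativity for $\theta>0$ and also in the limit $\theta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
We condition $\mu$ on the event in the theorem and apply Lemma \ref{lem:reduce}. For most $u$, the mean of $L$ given $u$ will be at most about $k/3$. If the mean is close to $k/3$, the variance is forced to be close to $4k/9$. If it is not, the loss in the mean outweighs any gain in the variance.

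All $O(\cdot)$ and $o(\cdot)$ terms below refer to $k\to\infty$ and are uniform in $n$, $P$ and $u$. Put $t=k^{1/4}$.

\emph{Step 1: the measurement.} Let $\nu$ be $\mu$ conditioned on $\psi^u(P)>\epsilon$. Then $\nu\le e^k\mu$ and $\E_\nu\psi^u(P)\ge\epsilon$. Write
\[
\E_\nu[u_i\mid u_{<i}]=r_ie_i,\qquad Y_i=e_i\cdot u_i,
\]
where $r_i\in[0,1]$ and the unit vector $e_i$ are measurable functions of $u_{<i}$, defined everywhere. Given $u_{<i}$, the variable $Y_i$ is uniform on $[-1,1]$ under $\mu$ and has mean $r_i$ under $\nu$.

Call $i$ \emph{heavy} if $r_i>0.99$ and \emph{light} otherwise. This depends only on $u_{<i}$. Let $N$ be the number of heavy indices. For heavy $i$ put $M_i=2I$. For light $i$ put $M_i=I+r_ie_i\cdot\sigma$ and $\theta_i=\artanh r_i$, so that $\theta_i\le\Theta:=\artanh0.99$. These matrices satisfy the hypotheses of Lemma \ref{lem:reduce}.

For light $i$, measuring $\ln M_i$ gives $\ln(1\pm r_i)=\pm\theta_i-\ln\cosh\theta_i$ with probability $(1\pm Y_i)/2$. With sums over the light indices, define
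\begin{align*}
m&=N\ln2+\sum(\theta_iY_i-\ln\cosh\theta_i), & S&=\sum\theta_i^2,\\
W&=\sum\theta_i^2(Y_i^2-\tfrac13), & F&=N+\sum\theta_i^4 .
\end{align*}
Given $u$, we have $L=m+Z$, where $Z$ is a sum of independent centred variables bounded by $2\Theta$. Its variance is
\[
v=\sum\theta_i^2(1-Y_i^2)=\tfrac23S-W .
\]

\emph{Step 2: the mean.} Take $c$ from Lemma \ref{lem:one}. For a fixed choice of sign, let
\[
w_i=\begin{cases}
3\theta_iY_i\pm c\theta_i^2(Y_i^2-\frac13)-3\ln\cosh\theta_i+c\theta_i^4&\text{if $i$ is light,}\\
\ln200-100(1-Y_i)&\text{if $i$ is heavy.}
\end{cases}
\]
Then $\E_\mu[e^{w_i}\mid u_{<i}]\le1$, by Lemma \ref{lem:one} in the first case and by direct integration in the second. By \eqref{eq:markov} and $\nu\le e^k\mu$, we have $\sum_iw_i\le k+t$ for both signs, except with $\nu$-probability at most $2e^{-t}$.

For heavy $i$, the conditional mean of $w_i$ under $\nu$ is at least $\ln200-1>3\ln2+2$, and $w_i$ ranges over an interval of length $200$. By Hoeffding's lemma, \eqref{eq:markov} applies under $\nu$ to the variables equal to $(3\ln2+1-w_i)/5000$ for heavy $i$ and to $0$ for light $i$. So, except with $\nu$-probability at most $e^{-t/5000}$,
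\[
\sum_{i\text{ heavy}}w_i\ge(3\ln2+1)N-t.
\]
Combining the two estimates, with $\nu$-probability $1-o(1)$ we have
\begin{equation}\label{eq:slack}
\Delta:=k+2t-3m\ \ge\ c\,(|W|+F)\ \ge\ 0 .
\end{equation}

\emph{Step 3: the variance.} By Hoeffding's lemma, \eqref{eq:markov} also applies under $\nu$ to the variables equal to $\pm\theta_i(Y_i-r_i)/t-\theta_i^2/(2t^2)$ for light $i$ and to $0$ for heavy $i$. So, except with $\nu$-probability at most $2e^{-t}$,
\begin{equation}\label{eq:mart}
\Big|\sum\theta_i(Y_i-r_i)\Big|\le\frac S{2t}+t^2 .
\end{equation}
Fix a $u$ satisfying \eqref{eq:slack} and \eqref{eq:mart}. On $[0,\Theta]$ we have $\theta\tanh\theta-\ln\cosh\theta=\theta^2/2+O(\theta^4)$. Therefore
\[
\Big|m-\frac S2\Big|\le\frac S{2t}+t^2+O(F).
\]
Here $m=(k+2t-\Delta)/3$ and $F=O(\Delta)$. It follows first that $S=O(k+\Delta)$, and then that $S=\frac23k+O(\Delta+k^{3/4})$. Since also $W=O(\Delta)$,
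\begin{equation}\label{eq:var}
v=\tfrac49k+O(\Delta+k^{3/4}).
\end{equation}

\emph{Step 4: the tail.} Fix $z'$ with $\Phi^{-1}(1-\epsilon)<z'<z$, and let $\lambda=\frac13k+\frac23z'\sqrt k$. For our fixed $u$, the event $L>\lambda$ is the event
\[
Z>\tfrac23z'\sqrt k+\tfrac13(\Delta-2t).
\]
If $\Delta\ge k^{3/4}$, the right side is at least $\Delta/4$ for large $k$. By \eqref{eq:var} and Chebyshev's inequality, the event then has probability $O((k+\Delta)/\Delta^2)=o(1)$.

If $0\le\Delta<k^{3/4}$, then $\sqrt v=(\frac23+o(1))\sqrt k$ and the right side is at least $(z'-o(1))\sqrt v$. By the Berry--Esseen theorem, the event has probability at most $1-\Phi(z')+o(1)$.

Averaging over $u$ gives $\Pr[L>\lambda]\le1-\Phi(z')+o(1)$. As $1-\Phi(z')<\epsilon$, Lemma \ref{lem:reduce} shows that $e^\lambda\tau(P)$ is bounded below by a positive constant for large $k$. Since $z'<z$, the theorem follows.
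\end{proof}

\subsection{A matching cover}

\begin{thm}\label{thm:cover}
Let $z<\Phi^{-1}(1-\epsilon)$. For every large real $k$ there is a list of at most $e^k$ special projections on $\lceil k^2\rceil$ qubits which $\epsilon$-covers every pure product state, and whose entries satisfy
\[
\tau(P)<\exp\big(-\tfrac13k-\tfrac23z\sqrt k\big).
\]
\end{thm}

Some entry of such a list has $\mu\{u:\psi^u(P)>\epsilon\}\ge e^{-k}$. So Theorem \ref{thm:count} is false for every $z<\Phi^{-1}(1-\epsilon)$.

\begin{proof}
We take a projection which detects a slight common bias in many qubits, and rotate it at random. It suffices to prove the bound on $\tau(P)$ with $\le$, since $z$ can be increased slightly.

Fix $\delta>0$ with $1-\Phi(z+2\delta)>\epsilon+3\delta$. Put
\[
n=\lceil k^2\rceil,\qquad\kappa=\sqrt{2/3},\qquad x=\kappa(\sqrt k+z),\qquad s=\kappa(\sqrt k-2\delta).
\]
Let $P_0$ be the projection for the event that measuring $\sigma_3$ on each of $n$ qubits gives outcomes with sum at least $x\sqrt n$. Under $\tau$ the outcomes are independent fair signs, so
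\[
\tau(P_0)\le e^{-x^2/2}\le\exp\big(-\tfrac13k-\tfrac23z\sqrt k\big).
\]

Let $Y_i$ be the third coordinate of $u_i$, and let $G$ be the set of $u\in(S^2)^n$ with
\[
s\le\frac1{\sqrt n}\sum_iY_i\le s+\kappa\delta
\qquad\text{and}\qquad
\Big|\frac1n\sum_iY_i^2-\frac13\Big|\le k^{-1/2}.
\]
Under $\psi^u$ the outcomes are independent signs with means $Y_i$. For $u\in G$, their sum divided by $\sqrt n$ has mean at least $s$ and variance $\kappa^2+o(1)$. As $x-s=\kappa(z+2\delta)$, the Berry--Esseen theorem gives, for large $k$,
\begin{equation}\label{eq:G}
\psi^u(P_0)>\epsilon+2\delta\quad\text{for all }u\in G .
\end{equation}

To estimate $\mu(G)$, let $\alpha=3s/\sqrt n=O(k^{-1/2})$. Let $\tilde\mu$ be the probability measure with density $\prod_i(e^{\alpha Y_i}\alpha/\sinh\alpha)$ with respect to $\mu$. Under $\tilde\mu$ the $Y_i$ are independent, with mean $\alpha/3+O(\alpha^3)$ and second moment $1/3+O(\alpha^2)$. Hence $n^{-1/2}\sum_iY_i-s$ tends in distribution to a centred normal variable of variance $1/3$. By Chebyshev's inequality, the second condition defining $G$ holds with $\tilde\mu$-probability $1-o(1)$. So $\tilde\mu(G)$ is bounded away from $0$ for large $k$.

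On $G$, the natural logarithm of the density is at most
\[
3s(s+\kappa\delta)-\frac{n\alpha^2}6+O(n\alpha^4)\le\tfrac32(s+\kappa\delta)^2+O(1)=(\sqrt k-\delta)^2+O(1).
\]
Therefore $\lfloor e^k\rfloor\mu(G)\ge e^{\delta\sqrt k}$ for large $k$.

Now take $\lfloor e^k\rfloor$ independent conjugates of $P_0$, each by a tensor product of $n$ independent Haar random $2\times2$ unitaries. Fix a pure product state $\psi$ on $n$ qubits. By \eqref{eq:G}, the probability that no conjugate $P$ has $\psi(P)>\epsilon+2\delta$ is at most
\[
(1-\mu(G))^{\lfloor e^k\rfloor}\le\exp(-e^{\delta\sqrt k}).
\]
In trace norm, $\|\psi^u_n-\psi^{u'}_n\|_1\le\sum_i|u_i-u_i'|$. So the pure product states on $n$ qubits have a $\delta$-net of size $O(n/\delta)^{2n}=\exp(O(k^2\ln k))$. By the union bound, for large $k$ some choice of conjugates $(\epsilon+2\delta)$-covers every point of the net. It then $(\epsilon+\delta)$-covers every pure product state. Finally, replace each conjugate by a special projection of the same rank within $\delta$ of it in operator norm.
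\end{proof}

\section{Relating oscillation to entanglement}\label{sec:main}

\subsection{A sharp result for product states}

Put
\[
\beta_\epsilon=\frac{2\,\Phi^{-1}(1-\epsilon)}{3\sqrt{\ln2}}.
\]

\begin{thm}\label{thm:main}
Let $0<\epsilon<1$.
\begin{enumerate}
\item Let $\psi$ be any pure product state and let $\beta<\beta_\epsilon$. For every large $j$ there is an $n\in[2^j,2^{j+1})$ with
\[
QK^\epsilon(\psi_n)\le n+K(n)-\tfrac13j-\beta\sqrt j .
\]
\item Let $X$ be Martin-L\"of random and let $\beta>\beta_\epsilon$. For every large $n$,
\[
QK^\epsilon(\psi^X_n)\ge n+\tfrac23K(n)-\beta\sqrt{K(n)} .
\]
\end{enumerate}
\end{thm}

\begin{proof}
The quantity $QK^\epsilon$ is non-decreasing in $\epsilon$, and $\beta_\epsilon$ is continuous in $\epsilon$. So we may assume that $\epsilon$ and $\beta$ are rational. We may also ignore additive constants, since a small change of $\beta$ absorbs them.

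Let $g(j)=j/3+\beta\sqrt j$. If $k=j\ln2$ and $z=\frac32\beta\sqrt{\ln2}$, then
\[
2^{-g(j)}=\exp\big(-\tfrac13k-\tfrac23z\sqrt k\big),
\]
and $z-\Phi^{-1}(1-\epsilon)$ has the same sign as $\beta-\beta_\epsilon$.

(1) For large $j$, Theorem \ref{thm:cover} gives a list of at most $2^j$ special projections, on at most $2^j$ qubits and with $\tau(P)<2^{-g(j)}$, which $\epsilon$-covers every pure product state. For a given list, the covering property is a first-order statement about the real field with algebraic parameters. It is therefore decidable, by Tarski's theorem. The strict bounds on $\tau(P)$ are semidecidable. So such a list can be found from $j$ by search, and Lemma \ref{lem:dip} applies with $d_j=g(j)$.

(2) For special $P$, let $A_P=\{X':\psi^{X'}(P)>\epsilon\}$. These classes are $\Sigma^0_1$, uniformly in $P$. By Theorem \ref{thm:count}, there is a $j_0$ such that $A_P$ has measure less than $2^{-j}$ whenever $j\ge j_0$ and $\tau(P)<2^{-g(j)}$.

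Let $T$ be the set of special $P$ for which $\tau(P)<2^{-g(j)}$ for some integer $j\ge\max(K(P),j_0)$. This set is computably enumerable, and $A_P$ has measure at most $2^{-K(P)}$ for $P\in T$. By \eqref{eq:K}, $(A_P)_{P\in T}$ is a Solovay test. So $X\in A_P$ for only finitely many $P\in T$.

Let $n$ be large and let $P$ be a special projection on $n$ qubits with $\psi^X(P)>\epsilon$. Then $P\notin T$ and $K(P)\ge j_0$, so $\log\tau(P)\ge-g(K(P))$. For large $x$, the function $x-g(x)$ is increasing and has bounded derivative. Since $K(P)\ge^+K(n)$,
\[
K(P)+\log\tau(P)\ge K(P)-g(K(P))\ge^+K(n)-g(K(n)).
\]
Now apply \eqref{eq:QK}.
\end{proof}

\begin{cor}\label{cor:main}
Every pure product state $\psi$ satisfies
\[
\limsup_n\frac{\dip^\epsilon_n(\psi)-\frac13\log n}{\sqrt{\log n}}\ge\beta_\epsilon
\quad\text{and}\quad
\liminf_n\frac{QK^\epsilon(\psi_n)-n-\frac23K(n)}{\sqrt{K(n)}}\le-\beta_\epsilon .
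\]
Both are equalities when $\psi=\psi^X$ with $X$ Martin-L\"of random. In particular, the least value of $\osc^\epsilon$ on pure product states is $1/3$.
\end{cor}

\begin{proof}
For any $\beta$, the function $g(x)=x/3+\beta\sqrt x$ is increasing with bounded derivative for large $x$. We claim that, for large $n$,
\[
g(K(n))\le g(\log n)+O\big(\log\min(K(n),\log n)\big).
\]
If $K(n)\le\log n$ this follows from monotonicity, and otherwise it follows from \eqref{eq:K}. The error term is negligible compared with both $\sqrt{\log n}$ and $\sqrt{K(n)}$.

By Theorem \ref{thm:main}, $\dip_n^\epsilon(\psi)\ge^+g(\log n)$ infinitely often if $\beta<\beta_\epsilon$, and $\dip_n^\epsilon(\psi^X)\le g(K(n))$ for large $n$ if $\beta>\beta_\epsilon$. Combine these with the claim and let $\beta\to\beta_\epsilon$.
\end{proof}

By \cite[Theorem 4.1]{B}, the states $\psi^X$ with $X$ Martin-L\"of random are weak Solovay random. For them, the divergence $QK^\epsilon(\psi^X_n)-n\to\infty$ holds at a rate of at least $(\frac23-o(1))K(n)$. No pure product state admits a constant larger than $2/3$ here, and no bitstring admits any positive constant.

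\subsection{A lower bound for states of bounded rank}

\begin{defn}
For an integer $D\ge1$, let $\mathcal R_D$ be the class of states $\rho$ such that every $\rho_n$ has rank at most $D$.
\end{defn}

The class $\mathcal R_1$ consists of the pure product states. We first show that oscillations persist for every $D$.

\begin{thm}\label{thm:ranklower}
For each $\epsilon\in(0,1)$ there is a $c_\epsilon>0$ such that, for all $D\ge1$ and all $\rho\in\mathcal R_D$,
\[
\osc^\epsilon(\rho)\ge\frac{c_\epsilon}{D^2\log\log(4D)} .
\]
\end{thm}

\begin{proof}
We cut the state into short windows, approximate each window using its matrix product form \cite{FNW}, and take a majority vote. Let
\[
\eta=(1-\epsilon)/10,\qquad\ell=8+\lceil4\log D\rceil,\qquad B=\lceil D^2(4\ell+1)\log(3\ell/\eta)\rceil .
\]

Let $H_n$ be the range of $\rho_n$, with $H_0=\C$. Since $\rho_{n-1}$ is a partial trace of $\rho_n$, we have $H_n\subseteq H_{n-1}\otimes\C^2$. Embed each $H_n$ isometrically in $\C^D$, and extend these inclusions to isometries $V_n:\C^D\to\C^D\otimes\C^2$.

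The density matrix $\omega$ of the qubits $a+1,\dots,a+\ell$ is then obtained as follows. Start from $\rho_{a+\ell}$, viewed on $\C^D$. Apply $V_{a+\ell},\dots,V_{a+1}$ in turn to the factor $\C^D$, and then trace out that factor. This procedure produces a density matrix of rank at most $D^2$, whichever initial density matrix and isometries are used.

By the usual volume bound, the set of isometries contains an $(\eta/\ell)$-net in operator norm of size at most $(3\ell/\eta)^{4D^2}$. The set of density matrices on $\C^D$ contains an $\eta$-net in trace norm of size at most $(3/\eta)^{D^2}$. Running the procedure on net points gives at most $2^B$ matrices, and one of them is within $3\eta$ of $\omega$ in trace norm.

Approximate the range projection of each of these matrices, within $\eta$ in operator norm, by a special projection of the same rank. We obtain a set $\mathcal Q$ of at most $2^B$ special projections on $\ell$ qubits, independent of $\rho$ and $a$. Each $Q\in\mathcal Q$ has $\tau(Q)\le D^22^{-\ell}\le2^{-\ell/2}$, and some $Q\in\mathcal Q$ has $\Tr(\omega Q)\ge1-4\eta$.

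Given $j$, let $w=\lfloor j/B\rfloor$. For $(Q_1,\dots,Q_w)\in\mathcal Q^w$, measure $Q_i$ on the $i$th window of $\ell$ qubits. Let $P$ be the special projection for the event that at least $w/2$ of the outcomes are $1$. There are at most $2^j$ such projections, and they can be listed from $j$. The windows are independent under $\tau$, so
\[
\tau(P)\le2^w2^{-\ell w/4}\le2^{-\ell w/8}.
\]
For a suitable tuple, the expected number of outcomes $0$ under $\rho$ is at most $4\eta w$. Markov's inequality then gives $\rho(P)\ge1-8\eta>\epsilon$.

By Lemma \ref{lem:dip}, $\osc^\epsilon(\rho)\ge\ell/(8B)$. This is the required bound, since $\log\ell=O(\log\log(4D))$.
\end{proof}

\subsection{States of bounded rank with small oscillation}

\begin{thm}\label{thm:rankupper}
Let $0<\epsilon<1$ and $D\ge\sqrt{8/\epsilon}$. There is a pure state $\rho\in\mathcal R_D$ with
\[
QK^\epsilon(\rho_n)\ge^+n+\Big(1-\frac8{\epsilon D^2}\Big)K(n).
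\]
In particular, $\osc^\epsilon(\rho)\le8/(\epsilon D^2)$.
\end{thm}

We need to know how much information it takes to bias a random unitary. The following estimate is standard, and the comparison with Gaussian matrices in its proof goes back to Marcus and Pisier \cite{MP}. We write $\KL$ for relative entropy with natural logarithms and $\|\cdot\|_2$ for the Hilbert--Schmidt norm.

\begin{lem}\label{lem:haar}
Let $\nu$ be a probability measure on the $D\times D$ unitaries, with mean $A$. Then $\KL(\nu\,\|\,\mathrm{Haar})\ge D\|A\|_2^2/2$.
\end{lem}

\begin{proof}
Let $G$ be a $D\times D$ matrix of independent standard complex Gaussians. In the polar decomposition $G=U|G|$, the unitary $U$ is Haar distributed and independent of $|G|$. By unitary invariance, $\E|G|=\kappa I$, where $\kappa$ is the mean of a uniformly chosen singular value of $G$. That singular value has second moment $D$ and fourth moment $2D^2$. So H\"older's inequality gives $\kappa^2\ge D^3/(2D^2)=D/2$.

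Since $U=\E[G\mid U]/\kappa$, Jensen's inequality gives, for any matrix $C$,
\[
\E e^{\operatorname{Re}\Tr(C^*U)}\le\E e^{\operatorname{Re}\Tr(C^*G)/\kappa}=e^{\|C\|_2^2/(4\kappa^2)}\le e^{\|C\|_2^2/(2D)} .
\]
By the variational formula for relative entropy,
\[
\KL(\nu\,\|\,\mathrm{Haar})\ge\operatorname{Re}\Tr(C^*A)-\|C\|_2^2/(2D).
\]
Take $C=DA$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rankupper}]
Each new qubit will be attached through a fresh random $D\times D$ unitary. Lowering the entropy of the state by one bit then requires on the order of $D^2$ bits of information about the unitaries.

Replace $D$ by the largest power of two, $2^b$, not exceeding it. For this new $D$ we have $2/(\epsilon D^2)\le1$, and it suffices to prove the bound with $2$ in place of $8$.

\emph{The state.} Let $U_1,U_2,\dots$ be independent Haar random $D\times D$ unitaries. Define isometries $V_i:\C^D\to\C^D\otimes\C^2$ by
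\[
V_i\xi=\big(\xi\otimes|0\rangle+U_i\xi\otimes|1\rangle\big)/\sqrt2 .
\]
Let $J_0$ identify $\C^D$ with the space of $b$ qubits, and let $J_i=(J_{i-1}\otimes I)V_i$. Put $\rho_{b+i}=J_iJ_i^*/D$, and let $\rho_n$ be maximally mixed for $n<b$. Tracing out the qubit from $V_iV_i^*$ gives $I$. So $\rho$ is a state, and it lies in $\mathcal R_D$.

\emph{Purity.} Suppose that $\rho'$ occurs with positive weight in a convex combination equal to $\rho$. The range of $\rho'_{b+i}$ lies in that of $J_i$, so $\rho'_{b+i}=J_i\chi_iJ_i^*$ for a density matrix $\chi_i$. Taking partial traces gives $\chi_{i-1}=\mathcal E_i(\chi_i)$, where $\mathcal E_i(C)=(C+U_iCU_i^*)/2$.

For fixed traceless $C$, the matrix $\mathcal E_i(C)$ is traceless and $\E\|\mathcal E_i(C)\|_2^2=\|C\|_2^2/2$. Iterate this and apply it to a basis. It follows that almost surely, for every $i$, the maps $\mathcal E_{i+1}\cdots\mathcal E_j$ tend to $0$ on the traceless matrices as $j\to\infty$. Since
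\[
\chi_i-I/D=\mathcal E_{i+1}\cdots\mathcal E_j(\chi_j-I/D),
\]
we then have $\chi_i=I/D$ and $\rho'=\rho$. So $\rho$ is almost surely pure.

\emph{A counting condition.} Let $P$ be a projection on $b+n$ qubits with $\Pr[\rho(P)>\epsilon]\ge2^{-j}$. We claim that
\begin{equation}\label{eq:rankcount}
-\epsilon\log\tau(P)\le\frac{2j}{D^2}+1 .
\end{equation}
Let $\nu$ be the distribution of $(U_1,\dots,U_n)$ conditioned on $\rho(P)>\epsilon$. Its relative entropy with respect to the product of Haar measures is at most $j\ln2$. Put $A_i=\E_\nu[U_i\mid U_{<i}]$. The chain rule and Lemma \ref{lem:haar} give
\begin{equation}\label{eq:chain}
\sum_{i=1}^n\E_\nu\frac{\|A_i\|_2^2}D\le\frac{2j\ln2}{D^2}.
\end{equation}

Let $H$ denote von Neumann entropy, with natural logarithms. The matrix $\omega_i=\E_\nu[\rho_{b+i}\mid U_{<i}]$ is the image, under the isometry $J_{i-1}\otimes I$, of
\[
\frac1{2D}\begin{pmatrix}I&A_i^*\\A_i&I\end{pmatrix},
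\]
where the blocks are indexed by the last qubit. Hence
\[
H(\omega_i)\ge-\ln\Tr\omega_i^2=\ln(2D)-\ln\big(1+\|A_i\|_2^2/D\big)\ge\ln(2D)-\|A_i\|_2^2/D .
\]
Tracing out the last qubit of $\omega_i$ gives $\rho_{b+i-1}$, which has entropy $\ln D$.

Put $\bar\rho_i=\E_\nu\rho_{b+i}$, which equals $\E_\nu\omega_i$ for $i\ge1$. Conditional entropy is concave \cite[Chapter 11]{NC}, so
\[
H(\bar\rho_i)-H(\bar\rho_{i-1})\ge\ln2-\E_\nu\|A_i\|_2^2/D .
\]
Summing over $i$, and using $H(\bar\rho_0)=b\ln2$ and \eqref{eq:chain}, we get
\[
(b+n)\ln2-H(\bar\rho_n)\le\frac{2j\ln2}{D^2}.
\]
The left side is the relative entropy of $\bar\rho_n$ with respect to the maximally mixed state. It does not increase when $P$ is measured. Since $\Tr(\bar\rho_nP)\ge\epsilon$, it is therefore at least $-\epsilon\ln\tau(P)-\ln2$. This proves \eqref{eq:rankcount}.

\emph{The complexity.} By \eqref{eq:K} and the Borel--Cantelli lemma, almost surely $\rho(P)>\epsilon$ holds for only finitely many of the special $P$ for which this event has probability less than $2^{-K(P)}$. Fix such a $\rho$ which is also pure. For large $n$, every special $P$ on $n$ qubits with $\rho(P)>\epsilon$ satisfies \eqref{eq:rankcount} with $j=K(P)$. So
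\[
K(P)+\log\tau(P)\ge\Big(1-\frac2{\epsilon D^2}\Big)K(P)-\frac1\epsilon\ge^+\Big(1-\frac2{\epsilon D^2}\Big)K(n).
\]
The theorem now follows from \eqref{eq:QK} and \eqref{eq:K}.
\end{proof}

\section{Conclusion}

We have measured how closely the initial segments of a state of bounded rank can follow the upper bound $n+K(n)$. The least oscillation is $1$ for bitstrings and exactly $1/3$ for pure product states. For fixed $\epsilon$, its infimum over states of rank at most $D$ is $D^{-2+o(1)}$. Superposition alone thus removes two thirds of Martin-L\"of's oscillations. For a pure state, any further reduction requires entanglement, and bounded Schmidt rank never removes them all.

The main question left open is the factor $\log\log D$ between Theorems \ref{thm:ranklower} and \ref{thm:rankupper}. It enters the lower bound because errors accumulate along a window of about $\log D$ qubits, and we do not know whether this loss is necessary. We also do not know whether the infimum of $\osc^\epsilon$ on $\mathcal R_D$ is independent of $\epsilon$ for $D\ge2$, as it is for $D=1$. A version of Lemma \ref{lem:reduce} for matrix product states would be a natural tool for this second question.

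\end{document}
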